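# OPTIMAL WASSERSTEIN RATES FOR CONDITIONAL DISTRIBUTION AND QUANTILE FUNCTIONS WITH UNRESTRICTED HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin & Racine (2013) select bandwidths for kernel estimators of conditional distribution and quantile functions. They assume a smooth conditional distribution and, for quantiles, a positive density. We instead assume smoothness only of individual response curves. Let $Y=m(X,U)\in[0,1]^p$ and $X\in[0,1]^q$, where $U$ is independent of $X$ but otherwise unrestricted, and every $m(\cdot,u)$ lies in a $\beta$-Hölder ball. We prove a minimax lower bound for the integrated Wasserstein loss of any order $r\ge1$. We match it, up to logarithmic factors, for every $r$ when $\beta\le1$, for every $\beta$ when $r=1$, and in two further ranges. The remaining cases are open. For $\beta\le1$ the response has effective dimension $\max\{p,2\min(p,r)\}$. When $r>p$ the rate is attained by giving each cut of a data-driven network its own bandwidth.

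## 1. Introduction

Kernel estimation of a conditional cumulative distribution function (CDF) is a standard route to conditional quantiles (Li & Racine (2008)). Li, Lin & Racine (2013) study cross-validated bandwidths for this estimator, with scalar or multivariate responses. Their notion of optimality compares bandwidths within one family of estimators. It leaves open how well the distribution and its quantiles can be estimated by any method.

Their assumptions also differ from those that an economic model supplies. Such a model typically gives each household a smooth response curve $m(\cdot,U)$ and says little about the heterogeneity $U$ (Hoderlein & Mammen (2007), Hausman & Newey (2016)). Two difficulties follow: (i) the conditional distribution may have atoms, gaps or a thin support, and (ii) the curves may cross, so that neither the CDF nor the quantiles inherit their higher derivatives.

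Existing minimax results place the smoothness on the conditional law. Dombry, Modeste & Pic (2023) treat scalar laws that are Hölder continuous in the first Wasserstein distance. Park, Moon & Kim (2026) also treat Hölder continuous laws, and their rate balances localization bias against the error of unconditional estimation. Tang & Yang (2025) and Kunkel, Trabs & Gneiting (2026) allow higher smoothness, imposed on conditional densities or characteristic functions. Hoderlein, Klemelä & Mammen (2010) and Lim, Ye & Han (2025) allow crossing curves, but require them to be linear and estimate the law of the coefficients. Without covariates, Niles-Weed & Berthet (2022) show that Wasserstein rates change when the density may vanish.

In this paper we study the structural model directly, and each difficulty leads to a new rate. For Lipschitz curves, the usual balance of bias and sampling error is optimal when $r\le p$ and can be beaten by a power of $n$ when $r>p$. The obstruction is a population spread along an arc of the kind that Whitney (1935) used to construct a function that is nonconstant on a connected critical set. For smoother curves and $r=1$, crossing produces a separate exponent, which always binds when $p\ge2$ and $p+q/\beta<4$.

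Section 2 states the rates. Section 3 constructs the estimator for $\beta\le1$, and Section 4 treats higher smoothness. Section 5 considers quantile functions. The appendices contain the proofs.

## 2. Conditional Distribution Estimation: The Optimal Rate

We write $|\cdot|$ for the maximum norm. Fix $\beta,L>0$ and put $\beta^-=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of maps $[0,1]^q\to[0,1]^p$ whose partial derivatives of orders $1,\dots,\beta^-$ are bounded by $L$, and whose derivatives of order $\beta^-$ are $(\beta-\beta^-)$-Hölder with constant $L$.

**Condition 1.** *The pairs $(X_i,U_i)$, $i=1,\dots,n$, are independent and identically distributed, and $X_i\in[0,1]^q$ is independent of $U_i$. We observe $X_i$ and $Y_i=m(X_i,U_i)$, where $m$ is measurable.*

**Condition 2.** *$m(\cdot,u)\in\mathcal H$ for every $u$.*

The law $P_X$ of $X$ is unknown and arbitrary, so some covariates may be discrete. The variable $U$ may be infinite dimensional. The target is the law $P_x$ of $m(x,U)$.

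For two measures of equal mass, $W_r^r$ is the infimum of $\int|y-y'|^r$ over their couplings. Define

$$
R(\hat P)=E\int W_r^r(\hat P_x,P_x)\,dP_X(x),\qquad \mathcal R_n=\inf_{\hat P}\sup R(\hat P),
$$

where the supremum is over all models satisfying Conditions 1 and 2. The symbol $\lesssim$ hides a constant depending on $(p,q,\beta,L,r)$, and $\lessapprox$ also hides a power of $\log n$. Put

$$
\rho=q/\beta,\qquad s=\max(q-\rho,0),\qquad d=\max\{p,\,2\min(p,r)\},
$$

$$
\kappa=\min\left\{\frac12,\ \frac{r}{\rho+d},\ \frac{r(2+s)}{2(p+\rho+2s)}\right\}.\tag{1}
$$

**Theorem 2.1.** *For all $p,q\ge1$, $\beta>0$ and $r\ge1$, we have $\mathcal R_n\gtrapprox n^{-\kappa}$. This holds even when $X$ is known to be uniform.*

**Theorem 2.2.** *We have $\mathcal R_n\lessapprox n^{-\kappa}$ in each of the following cases:*

- *(a) $\beta\le1$;*
- *(b) $r=1$;*
- *(c) $r\ge p+q/2$;*
- *(d) $p+\rho\ge r\max(4,2+\rho)$.*

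Theorem 2.2 is proved in Appendix A and Theorem 2.1 in Appendix B.

When $\beta\le1$ the last entry of (1) is redundant, and the rate is

$$
n^{-1/2}+n^{-r/(\rho+d)}.
$$

Without covariates the corresponding rate is $n^{-1/2}+n^{-r/p}$, up to a logarithm (Fournier & Guillin (2015)). Conditioning therefore does more than add $\rho$ to the dimension: it can also double the dimension of the response. Table 1 gives some values.

TABLE 1. The minimax exponent $\kappa$ with one covariate.

| | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|---|
| $\beta=1,\ r=2$ | 1/2 | 2/5 | 2/5 | 2/5 | 1/3 |
| $\beta=1,\ r=1$ | 1/3 | 1/3 | 1/4 | 1/5 | 1/6 |
| $\beta=2,\ r=1$ | 2/5 | 5/14 | 5/18 | 2/9 | 2/11 |

## 3. Bandwidth Selection When $\beta\le1$

Suppose that a wide gap divides the responses into two groups. No curve can cross it quickly, so the share of each group can be estimated from a wide window of covariate values. A narrow gap calls for a narrow window. In several dimensions there are too many possible divisions to treat separately. The following result reduces them to a short list.

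For a vertex set $S$ in a graph with edge capacities, let $\operatorname{cap}(S)$ be the total capacity of the edges leaving $S$.

**Räcke's theorem** (Räcke (2002); see also Räcke, Shah & Täubig (2014)). *Consider a connected undirected graph on $V$ with positive capacities. Suppose that $|V|$ and the ratios of capacities are bounded by a fixed power of $n$. There is a family $\mathcal S$ of at most $2|V|$ nonempty proper subsets of $V$ with the following property. If a signed measure $\Delta$ satisfies $\Delta(V)=0$ and $|\Delta(S)|\le\operatorname{cap}(S)$ for all $S\in\mathcal S$, then $\Delta$ is the net inflow of a flow that loads each edge by at most $C(\log n)^4$ times its capacity.*

Here $\mathcal S$ consists of the clusters in Räcke's decomposition tree.

**3.1. The estimator.** Fix $x$ and split the sample into two halves. Put $\delta_j=2^{-j}$. A cube of level $j$ is a cell of the dyadic partition of $[0,1]^p$ with side $\delta_j$. We write $Q_j(y)$ for the one containing $y$, and $Q^a$ for the closed $a\delta_j$-neighborhood of a cube $Q$ of level $j$.

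*Step 1: windows.* Let $I_j=\{i:L|X_i-x|^\beta\le\delta_j\}$. Count the members of $I_j$ in each half, and let $n_j$ be the smaller count. Define

$$
\nu=\min_{j\ge0}2^{j\rho}(n_j+1),\qquad \gamma_j=\{(2+p/\rho)\,2^{j\rho}\,\nu^{-1}\log n\}^{1/2}.\tag{2}
$$

*Step 2: network.* Call a cube $Q$ of level $j$ *heavy* if $\gamma_j\le1$ and at least a fraction $2\gamma_j$ of the first-half observations in $I_j$ have $Y_i\in Q^1$.

The vertex set $V$ contains the root $[0,1]^p$. It also contains every cube of level $j$ within distance $2\delta_j$ of a heavy cube of level at least $j$. Join each $Q\in V$ of level $j\ge1$ to all cubes of level $j-1$ within distance $\delta_j$ of it. These edges have level $j$ and capacity $\gamma_j$.

The cubes so joined belong to $V$, since they are within $4\delta_j=2\delta_{j-1}$ of the same heavy cube. In particular, $V$ contains the ancestors of its members. The graph is connected and has bounded degree. Put

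$$
\ell(y)=\max\{j:Q_j(y)\in V\},\qquad v(y)=Q_{\ell(y)}(y).
$$

*Step 3: one bandwidth for each cut.* Take $\mathcal S$ from Räcke's theorem. For $S\in\mathcal S$, let $k$ be the largest level of an edge leaving $S$. Let $\hat f_S$ be the fraction of second-half observations in $I_{k+1}$ with $v(Y_i)\in S$. If $\gamma_{k+1}>1$, set $\hat f_S=0$.

*Step 4: reconciliation.* By linear programming, choose a probability vector $\hat\pi$ on $V$ that minimizes

$$
\max_{S\in\mathcal S}|\hat\pi(S)-\hat f_S|/\operatorname{cap}(S).
$$

The estimate $\hat P_x$ puts mass $\hat\pi(Q)$ at the center of each $Q\in V$. If $V$ is just the root, it puts all its mass at the root's center.

**Theorem 3.1.** *Under Conditions 1 and 2 with $\beta\le1$, this estimator satisfies, for every $r\ge1$,*

$$
R(\hat P)\lessapprox n^{-1/2}+n^{-r/(\rho+2p)}.
$$

Thus one estimator attains the optimal exponent for all $r\ge p$ at once.

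**3.2. Unknown smoothness.** The windows depend on $(\beta,L)$, but these constants can be chosen from the data.

**Theorem 3.2.** *Fix $r\ge1$ and $\beta_0\in(0,1]$. There is an estimator, not depending on $(\beta,L)$, that satisfies the bound of Theorem 3.1 for every $\beta\in[\beta_0,1]$ and $L>0$.*

Theorems 3.1 and 3.2 are proved in Appendix A.

## 4. Conditional Distribution Estimation When $\beta>1$

Let $\varphi_\delta$ be the $N(0,\delta^2I_p)$ density, and put $f_\delta(\cdot|x)=P_x*\varphi_\delta$. Here $\delta$ acts as a bandwidth for the response, and we use a whole range of its values.

Let $J$ be the largest integer with $\delta_J\ge n^{-1/(p+\rho)}$. For each $j\le J$, Lemma A.4 supplies two estimates of $f_{\delta_j}$. Let $\hat f_j$ be the one with the smaller error bound. Choose a probability measure $\hat P_x$ on $[0,1]^p$ that minimizes, to within $1/n$,

$$
\sum_{j=0}^J\delta_j^r\,\|\hat P_x*\varphi_{\delta_j}-\hat f_j(\cdot|x)\|_1.\tag{3}
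$$

**Theorem 4.1.** *Under Conditions 1 and 2 with $\beta>1$, this estimator satisfies $R(\hat P)\lessapprox n^{-\kappa}$ in cases (b) and (d) of Theorem 2.2.*

For $r=1$, the last entry of (1) is a weighted average of $1/(p+\rho)$ and $1/4$. This explains the threshold $p+\rho=4$. Theorem 4.1 is proved in Appendix A.

## 5. Estimating Conditional Quantile Functions

Let $p=1$, and let $q_\tau(x)$ and $\hat q_\tau(x)$ be the $\tau$th quantiles of $P_x$ and $\hat P_x$. Then

$$
W_r^r(\hat P_x,P_x)=\int_0^1|\hat q_\tau(x)-q_\tau(x)|^r\,d\tau.
$$

For $r=2$ our risk is therefore the integrated mean squared error (IMSE) of the quantile function. Theorems 2.1 and 2.2 immediately give the following result.

**Theorem 5.1.** *Under Conditions 1 and 2 with $p=1$, suppose that $\beta\le1$ or $q\le2$. Up to logarithmic factors, the minimax quantile IMSE is*

$$
n^{-1/2}+n^{-2\beta/(2\beta+q)}.
$$

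The second term is the rate for mean regression (Stone (1982)). The first is unavoidable even without covariates. No density is required, and the two costs simply add.

Inverting a kernel CDF estimator does not achieve this when $\beta\ge1$. Consider

$$
\hat F(y|x)=\sum_i w_i(x)\,\mathbf I(Y_i\le y),\tag{4}
$$

where the weights are nonnegative, sum to one, and depend only on $x$ and $X_1,\dots,X_n$.

**Theorem 5.2.** *There is a model satisfying Conditions 1 and 2, with uniform $X$ and affine curves $m(\cdot,u)$, in which every estimator (4) has $R\gtrsim n^{-r/(2r+q)}$.*

This covers the estimator $\hat F_a$ of Li et al. (2013) at all nonrandom bandwidths, including those tuned to the true model. It does not cover bandwidths computed from the responses. Over Lipschitz curves, the worst-case quantile IMSE of (4) is thus at least of order $n^{-2/(4+q)}$. The estimator of Section 3 attains $n^{-1/2}+n^{-2/(2+q)}$ up to logarithms, which is faster in every dimension. Theorem 5.2 is proved in Appendix B.

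## 6. Conclusion

We have found the minimax Wasserstein exponent under unrestricted exogenous heterogeneity in the four cases of Theorem 2.2. Outside those cases we have not matched the lower bound. In particular, the optimal quantile IMSE is open when $\beta>1$ and $q\ge3$. The estimator of Section 4 needs $(\beta,L)$ and searches very large finite sets, so a practical version also remains to be found.

## Appendix A: Proofs of Theorems 2.2, 3.1, 3.2 and 4.1

Throughout the appendices $n$ is sufficiently large. We use three standard facts.

1. Partition $[0,1]^q$ into $K$ cells, and let $N(x)$ count the observations in the cell of $x$. Then $E\int(N(x)+1)^{-1}dP_X\le K/n$. This follows from $E(B+1)^{-1}\le1/(n\theta)$ for $B\sim\mathrm{Bin}(n,\theta)$.
2. The empirical measure of $N\ge1$ draws from a law on $[0,1]^p$ has expected $W_r^r$ error $\lesssim N^{-\min(1/2,r/p)}\log(1+N)$ (Fournier & Guillin (2015, Theorem 1)).
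3. For $\eta\le1$, the class $\mathcal H$ has an $\eta$-net in the uniform norm with log-cardinality $\lesssim\eta^{-\rho}$ (Kolmogorov & Tikhomirov (1959)).

**Proof of Theorem 2.2.** First let $\beta\le1$ and $r\le p$, where the usual argument applies. Use the empirical law of the responses in the covariate cell of side $h$ containing $x$, or any law on $[0,1]^p$ if the cell is empty. Given the covariates, these responses are within $Lh^\beta$ of the independent draws $m(x,U_i)$ from $P_x$. Facts 1 and 2 and Jensen's inequality give

$$
R\lessapprox h^{r\beta}+(nh^q)^{-r/d},
$$

since now $d=\max(p,2r)$. Take $h^\beta\asymp n^{-1/(\rho+d)}$.

For $\beta\le1$ and $r>p$, apply Theorem 3.1. This proves (a).

If $\beta>1$, the curves are Lipschitz with constant $qL$. Theorem 3.1 with $\beta=1$ then gives $R\lessapprox n^{-1/2}$ in case (c). Cases (b) and (d) follow from Theorem 4.1. □

**Proof of Theorem 3.1.** Fix $x$, condition on all covariates, and write $P=P_x$. The variables $Z_i=m(x,U_i)$ are independent with law $P$, and

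$$
|Y_i-Z_i|\le\delta_j\quad\text{for } i\in I_j.
$$

If $\gamma_j\le1$, then $2^{j\rho}\le n$ and $n_j\ge\nu2^{-j\rho}/2$. There are thus $O(\log n)$ such levels, containing $O(n^{p/\rho})$ cubes in all. For such a level, Hoeffding's inequality shows that the frequency of $Z_i\in B$ in either half of $I_j$ is within $\gamma_j$ of $P(B)$, except with probability $2n^{-2-p/\rho}$. Here $B$ is any fixed set.

Apply this to all the sets $Q$ and $Q^2$ in the first half. Outside an event of probability $O(n^{-2})$, cubes of level $j$ satisfy

$$
P(Q^2)\ge\gamma_j\ \text{ if $Q$ is heavy},\qquad P(Q)\le3\gamma_j\ \text{ otherwise}.\tag{A.1}
$$

The second inequality is trivial when $\gamma_j>1$. Define

$$
\Sigma=\sum_{j\ge0}\delta_j^r\min(1,\delta_j^{-p}\gamma_j).
$$

Let $\pi$ be the law of $v(Z)$ for $Z\sim P$. We identify measures on $V$ with measures on the centers of the cubes. If $\ell(z)=j$, then $Q_{j+1}(z)$ is not heavy. Hence $P\{\ell(Z)=j\}\lesssim\min(1,\delta_j^{-p}\gamma_j)$, and

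$$
W_r^r(P,\pi)\lesssim\Sigma.\tag{A.2}
$$

If $V$ is just the root, then $\hat\pi=\pi$ and (A.5) below already holds. Assume otherwise. By (A.1) and the definition of $V$, each $Q\in V$ of level $j$ has $P(Q^5)\ge\gamma_j$. The sets $Q^5$ of a given level have bounded overlap. Writing $j(Q)$ for the level of $Q$, we obtain

$$
\sum_{Q\in V}\gamma_{j(Q)}\delta_{j(Q)}^r\lesssim\Sigma,\qquad
\sum_{Q\in V}\gamma_{j(Q)}P(\cdot\,|Q^5)\lesssim(\log n)P.\tag{A.3}
$$

Now condition also on the first half, which fixes $V$ and $\mathcal S$. Let $S\in\mathcal S$, with $k$ as in Step 3. Lemma A.1 gives a set $B_S$ with $P(B_S)\lesssim\operatorname{cap}(S)$. For $i\in I_{k+1}$, the indicators of $v(Y_i)\in S$ and $v(Z_i)\in S$ agree unless $Z_i\in B_S$.

Apply Hoeffding's inequality to $v^{-1}(S)$ and $B_S$ in the second half. Outside another event of probability $O(n^{-2})$,

$$
|\hat f_S-\pi(S)|\le2\gamma_{k+1}+P(B_S)\lesssim\operatorname{cap}(S)\quad\text{for all }S\in\mathcal S.\tag{A.4}
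$$

We used $\operatorname{cap}(S)\ge\gamma_k=2^{-\rho/2}\gamma_{k+1}$. The first inequality is again trivial if $\gamma_{k+1}>1$.

Step 4 now gives $|\hat\pi(S)-\pi(S)|\lesssim\operatorname{cap}(S)$ on $\mathcal S$. By Räcke's theorem, $\hat\pi-\pi$ is the net inflow of a flow carrying $\lessapprox\gamma_j$ on each edge of level $j$.

Let $T(Q)$ be the total flow out of $Q$, so that $T(Q)\lessapprox\gamma_{j(Q)}$. Moving this mass along one edge changes $\pi+T$ into $\hat\pi+T$. By (A.3),

$$
W_r^r(\pi+T,\hat\pi+T)\lessapprox\Sigma.
$$

Put $T'=\sum_QT(Q)P(\cdot\,|Q^5)$. Then (A.3) gives $W_r^r(T,T')\lessapprox\Sigma$ and $T'\le KP$ with $K\lessapprox1$. Together with (A.2) and the triangle inequality, these bounds yield $W_r^r(P+T',\hat\pi+T')\lessapprox\Sigma$. Lemma A.2 removes $T'$. Thus, with conditional probability $1-O(n^{-2})$,

$$
W_r^r(\hat P_x,P_x)\le(\log n)^C\,\Sigma.\tag{A.5}
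$$

It remains to average over the covariates. Partition $[0,1]^q$ into $O(2^{j\rho})$ cells of diameter at most $(\delta_j/L)^{1/\beta}$. Fact 1 gives $E\int(n_j+1)^{-1}dP_X\lesssim2^{j\rho}/n$. The minimum in (2) is attained at a level with $2^{j\rho}\le n$, so

$$
E\int\nu^{-1}dP_X\lesssim(\log n)/n.
$$

Since the loss is at most one, Jensen's inequality gives

$$
R(\hat P)\lessapprox n^{-2}+\sum_{j\ge0}\delta_j^r\min(1,\delta_j^{-p-\rho/2}n^{-1/2}).
$$

Split the sum at $\delta_j=n^{-1/(2p+\rho)}$. Both parts are geometric series, and the result follows. □

**Lemma A.1.** *Assume (A.1), and suppose that every edge leaving $S$ has level at most $k$. There is a set $B_S$ with $P(B_S)\lesssim\operatorname{cap}(S)$ such that, whenever $z\notin B_S$ and $|y-z|\le\delta_{k+1}$, the vertices $v(y)$ and $v(z)$ are on the same side of $S$.*

*Proof.* For each edge of level $j$ leaving $S$, take all non-heavy cubes of level $j+1$ within distance $\delta_j$ of its finer endpoint. There are boundedly many, so their total probability is $\lesssim\gamma_j$. Let $B_S$ be the union over all these edges.

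Suppose that $|y-z|\le\delta_{k+1}$ and that $S$ separates $v(y)$ from $v(z)$. Put $i=\min\{\ell(z),k+1\}$.

If $i\ge1$, go from $v(z)$ through its ancestors to $Q_i(z)$, take the edge to $Q_{i-1}(y)$, and descend to $v(y)$. That edge exists because $|y-z|\le\delta_i$. If $i=0$, descend from the root to $v(y)$.

All edges on this path have level at least $i$, and one of them leaves $S$. Its level $j$ satisfies $i\le j\le k$, so $i=\ell(z)$. Its finer endpoint contains $y$ or $z$. Since $j\ge\ell(z)$, the cube $Q_{j+1}(z)$ is not in $V$ and hence is not heavy. Therefore $z\in B_S$. □

**Lemma A.2.** *Let $P,P'$ be probability measures with bounded support, and let $0\le T\le KP$. Then*

$$
W_r(P,P')\le r(K+1)\,W_r(P+T,P'+T).
$$

*Proof.* Put $t=1/(K+1)$ and $P_t=(1-t)P+tP'$. Adding $t(KP-T)$ to $t(P+T)$ and to $t(P'+T)$ gives $P$ and $P_t$, respectively. Hence $W_r(P,P_t)\le W_r(P+T,P'+T)$. Also,

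$$
W_r(P_t,P')\le(1-t)^{1/r}W_r(P,P')\le(1-t/r)W_r(P,P').
$$

Apply the triangle inequality and rearrange. □

**Proof of Theorem 3.2.** We use the method of Lepski (1991). Run the estimator with $L'=\log n$ and with each $\beta'=\beta_0+i/\log n\le1$, $i=0,1,\dots$. The constant in (A.5) does not depend on $L$ and is uniform over $\beta\in[\beta_0,1]$. Each run therefore gives a Wasserstein ball with an observable radius.

For large $n$, all the balls with $\beta'\le\beta$ contain $P_x$, except with conditional probability $O(n^{-1})$. Order the balls by increasing $\beta'$, and output a law on $[0,1]^p$ in the intersection of the longest initial sequence that has one.

On this event the error is at most twice the radius at the largest grid point $\beta'\le\beta$. Average that radius as above. Replacing $L$ by $\log n$ costs a power of $\log n$, and replacing $\beta$ by $\beta'$ costs a constant. □

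**Proof of Theorem 4.1.** Put $\epsilon=n^{-1/(p+\rho)}$ and $\lambda=\max(4,2+\rho)$. Write

$$
\|f\|=\iint|f(y|x)|\,dy\,dP_X(x),\qquad e_j=E\|\hat f_j-f_{\delta_j}\|.
$$

Lemma A.3 and the definition (3) give

$$
R(\hat P)\lessapprox n^{-1}+\epsilon^r+\sum_{j\le J}\delta_j^re_j.
$$

If $p+\rho\ge r\lambda$, then (A.6) below bounds each summand by $\epsilon^r$, up to logarithms. This proves (d).

Now let $r=1$ and $p+\rho<\lambda$. If $\rho\ge2$, then (A.6) bounds each summand by $n^{-1/(2+\rho)}$, which suffices.

In the remaining case $\lambda=4$ and $p+\rho<4$. Put $\delta_*=n^{-1/(p+\rho+2s)}$. For $\delta_j\le\delta_*$, (A.6) gives

$$
\delta_je_j\lessapprox\delta_*^{1-(p+\rho)/4}n^{-1/4}=\delta_*^{1+s/2}.
$$

For $\delta_j>\delta_*$, use (A.7). Its second term is at most

$$
\delta_*^{1-(p+q)/2}n^{-1/2}=\delta_*^{1+s/2},
$$

because $q=\rho+s$. Its first term is at most $n^{-1/(2+\rho)}$ if $p\le2$, and at most $\epsilon$ if $p>2$. All these bounds are at most $n^{-\kappa}$. □

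**Lemma A.3.** *For probability measures $P,P'$ on $[0,1]^p$,*

$$
W_r^r(P,P')\lessapprox n^{-1}+\delta_J^r+\sum_{j\le J}\delta_j^r\|(P-P')*\varphi_{\delta_j}\|_1.
$$

*Proof.* This is a Gaussian version of the multiscale bound used by Fournier & Guillin (2015). Starting from $Z\sim P$, add independent Gaussian increments to form a chain $Z_J,\dots,Z_0$ with $Z_j-Z\sim N(0,\delta_j^2I_p)$. Do the same from $Z'\sim P'$.

Couple the chains maximally (Griffeath (1975)). That is, match their common mass at level $J$, propagate the unmatched parts, match their common mass, and continue. Then

$$
\Pr(Z_j\ne Z_j')=\tfrac12\|(P-P')*\varphi_{\delta_j}\|_1.
$$

Outside an event of probability $1/n$, both $|Z_j-Z|$ and $|Z'_j-Z'|$ are at most $C\delta_j\sqrt{\log n}$ for all $j\le J$. If the chains first meet at level $j$, then $|Z-Z'|\lessapprox\delta_j$, and either $j=J$ or $Z_{j+1}\ne Z'_{j+1}$. If they never meet, use $|Z-Z'|\le1$. Summing over these cases proves the lemma. □

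**Lemma A.4.** *Let $\beta>1$ and $\epsilon\le\delta\le1$. There are estimators $\hat f$ and $\tilde f$ with*

$$
E\|\hat f-f_\delta\|\lessapprox(n\delta^{p+\rho})^{-1/\lambda},\tag{A.6}
$$

$$
\delta\,E\|\tilde f-f_\delta\|\lessapprox(\delta^{2-p}/n)^{1/(2+\rho)}+\delta^{1-(p+q)/2}n^{-1/2}.\tag{A.7}
$$

*Proof. Selection from a finite family.* We follow Yatracos (1985). Let $\mathcal F$ be a finite nonrandom family. Dividing $f(\cdot|x)$ by $\max\{1,\|f(\cdot|x)\|_1\}$ at most doubles its distance from $f_\delta$. We may therefore assume that $\|f(\cdot|x)\|_1\le1$.

Select the member $\hat f$ that minimizes

$$
D(f)=\max_\chi\Big|\frac1n\sum_i\int\chi(y|X_i)\{f(y|X_i)-\varphi_\delta(y-Y_i)\}\,dy\Big|,
$$

where $\chi$ ranges over the signs of differences of members of $\mathcal F$. The summands are bounded by two and have mean $\iint\chi(f-f_\delta)\,dy\,dP_X$.

Let $\Delta$ be the largest deviation of one of these averages from its mean. Taking $\chi=\operatorname{sign}(\hat f-f)$ gives

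$$
\|\hat f-f\|\le2D(f)+2\Delta\le2\|f-f_\delta\|+4\Delta.
$$

Hoeffding's inequality now yields

$$
E\|\hat f-f_\delta\|\lesssim\min_{f\in\mathcal F}\|f-f_\delta\|+\sqrt{\log(2|\mathcal F|)/n}.\tag{A.8}
$$

*First family.* We apply Maurey's sampling argument at several resolutions, as in Carl, Kyrezi & Pajor (1999). Let $a=(n\delta^{p+\rho})^{-1/\lambda}\le1$, and let $I$ be the largest integer with $2^{-I}\ge a$. For $i\le I$, let $m^{(i)}$ be a nearest point to $m(\cdot,U)$ in a $\delta2^{-i}$-net from Fact 3. Put

$$
G_i(y|x)=\varphi_\delta(y-m^{(i)}(x))-\varphi_\delta(y-m^{(i-1)}(x)),
$$

omitting the last term when $i=0$. Then $\|f_\delta-\sum_iEG_i\|\lesssim a$.

The norm of $L^2\{(1+|y|)^{p+1}dy\,dP_X\}$ dominates a constant multiple of $\|\cdot\|$. In this Hilbert space $G_i$ has norm $\lesssim2^{-i}\delta^{-p/2}$. Put

$$
K_i=\lceil4^{-i}\delta^{-p}a^{-2}\rceil.
$$

The average of $K_i$ independent copies of $G_i$ is within $O(a)$ of $EG_i$ in root mean square, so some realization is within $O(a)$.

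Let $\mathcal F$ contain the sums over $i$ of all such averages that can be formed from the nets. It does not depend on the model, and it contains a function within $O\{(I+1)a\}$ of $f_\delta$. Moreover,

$$
\log|\mathcal F|\lesssim\sum_{i\le I}K_i(2^i/\delta)^\rho\lessapprox\delta^{-p-\rho}a^{2-\lambda}=na^2.
$$

Now (A.8) gives (A.6).

*Second family.* Partition $[0,1]^q$ into cells of side $h\le\delta$. On each cell, replace a curve by its Taylor polynomial $T$ at the center. This changes $\varphi_\delta(\cdot-m(x,u))$ by $O(h^\beta/\delta)$ in $L^1$.

The polynomial $T$ stays within $O(\delta)$ of a point $z\in\delta\mathbb Z^p\cap[0,1]^p$. Expand $\varphi_\delta(y-T(x))$ in powers of $T(x)-z$, keeping the orders below $k=\lceil\log n\rceil$. A $k$th derivative of $\varphi_1$ in a Euclidean unit direction has $L^1$ norm at most $\sqrt{k!}$, by the second moment of the Hermite polynomial. The remainder is therefore at most $C^k/\sqrt{k!}\lesssim1/n$.

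All these expansions lie in the span of the functions

$$
\mathbf I(x\in\text{cell})\,x^{\alpha'}\,\partial^\alpha\varphi_\delta(y-z),
$$

where the multi-indices have total orders at most $k$ for $\alpha$ and $\beta k$ for $\alpha'$. So do their averages over $U$. This space has dimension $\lessapprox h^{-q}\delta^{-p}$.

Let $\mathcal F$ be a $1/n$-net of a sufficiently large fixed ball of this space, in the norm $\sup_x\|f(\cdot|x)\|_1$. The volume bound on covering numbers and (A.8) give

$$
E\|\tilde f-f_\delta\|\lessapprox h^\beta/\delta+(nh^q\delta^p)^{-1/2}.
$$

Take $h\asymp\min\{\delta,(\delta^{2-p}/n)^{1/(2\beta+q)}\}$ to obtain (A.7). □

## Appendix B: Proofs of Theorems 2.1 and 5.2

Here $X$ is uniform. Multiplying $Y$ by a fixed small constant changes the risk by a constant factor. It therefore suffices to construct nonnegative curves with bounded Hölder norms.

Fix a smooth $\zeta:\mathbb R^q\to[0,1]$ that is supported in $(0,1)^q$ and equals one on $[1/4,3/4]^q$. When $1/h$ is an integer, put $\zeta_k(x)=\zeta(x/h-k)$ for $k\in\{0,\dots,1/h-1\}^q$.

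**Proof of Theorem 2.1.** First let $Y$ be independent of $X$ and take two fixed values, with probabilities differing from $1/2$ by $\pm cn^{-1/2}$. The two-point method gives $\mathcal R_n\gtrsim n^{-1/2}$.

Lemma B.2 gives the exponent $r/\{\rho+2\min(p,r)\}$. Since $W_r\ge W_1$, Lemma B.3 and Jensen's inequality give the exponent $r/(\rho+p)$ and the last entry of (1). The smallest of these four exponents is $\kappa$. □

The next lemma is a lattice version of the arcs of Osgood (1903) and Whitney (1935).

**Lemma B.1.** *Let $r>1$. For each $K\ge1$ there are an integer $a$ and points $z_0,\dots,z_N\in\{0,\dots,a\}^p$ such that*

$$
|z_{i+1}-z_i|=1,\qquad|i-i'|\le C|z_i-z_{i'}|^r.\tag{B.1}
$$

*Here $N\asymp3^{Kp}$. Also $a\asymp3^{K\max(1,p/r)}$ if $r\ne p$, and $a\asymp K3^K$ if $r=p$. All constants are independent of $K$.*

*Proof.* We construct paths of $N_k$ steps between opposite corners of cubes of side $a_k$. Start with one diagonal step, so that $a_0=N_0=1$.

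Given the $k$th path, put $w_k=\lceil3^{kp/r}\rceil$. Arrange $3^p$ cubes of side $a_k$ in a grid, with gaps of width $w_k$. Index them by $u\in\{0,1,2\}^p$, and visit them in serpentine order with the first coordinate changing fastest. In this order, coordinate $l$ changes only when $u_1,\dots,u_{l-1}\in\{0,2\}$, and it increases exactly when $u_{l+1}+\dots+u_p$ is even.

In cube $u$, place a reflected copy of the $k$th path. It enters at the corner whose $l$th coordinate is low if $\sum_{l'\ne l}u_{l'}$ is even, and high otherwise. It exits at the opposite corner. By the parity rule, each exit faces the next entry directly across a gap. Join them by a straight connector of $w_k$ steps.

The new path joins opposite corners of the large cube, and

$$
a_{k+1}=3a_k+2w_k,\qquad N_{k+1}=3^pN_k+(3^p-1)w_k.
$$

These recursions give the stated orders. With $b_k=\min(a_k,w_k)$, they also give $N_{k+1}\le C_0b_k^r$ for a constant $C_0\ge1$.

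The small cubes and connectors are closed cells of a rectangular grid whose spacings are at least $b_k$. Nonconsecutive pieces are disjoint, because no corner is used twice. They are therefore at least $b_k$ apart.

We first prove (B.1), with constant $C_0$, when one point is an end of the path. If the other point lies in the same small cube, use induction. Otherwise their distance is at least $b_k$, and their indices differ by at most $N_{k+1}$.

We next prove (B.1) for all pairs, with constant $C_0+1$.

- For points in one small cube, use induction.
- For points on one connector, the index difference equals the distance.
- For points in disjoint pieces, use the separation $b_k$.
- For a point in a small cube and a point on an adjoining connector, note that the connector leaves perpendicularly to a face. Their distance is thus at least the distance of either one from the common corner. Add the bound for an end of the small path to the bound along the connector. □

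**Lemma B.2.** $\mathcal R_n\gtrapprox n^{-r/\{\rho+2\min(p,r)\}}$.

*Proof.* Take the path of Lemma B.1. If $r=1$, take instead a straight path with $a=N=3^K$. Put $\eta=1/a$.

Let $\vartheta$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Define

$$
\Gamma(t)=\eta\Big\{z_0+\sum_{i=0}^{N-1}(z_{i+1}-z_i)\vartheta(t-i)\Big\}.
$$

Each derivative of $\Gamma$ is $O(\eta)$. Let $\bar t$ denote $t$ clipped to $[0,N]$. Rounding to integers in (B.1) gives

$$
|\bar t-\bar t'|\le C_1\{1+\eta^{-r}|\Gamma(t)-\Gamma(t')|^r\}.\tag{B.2}
$$

Let $U$ be standard normal and put $A=8C_1$. For large $N$,

$$
E\,\overline{NU+A}-E\,\overline{NU}\ge A\Pr(0\le NU\le N-A)\ge2C_1.
$$

Any coupling of the laws of $\Gamma(NU)$ and $\Gamma(NU+A)$ lifts to a coupling of their arguments. Taking expectations in (B.2) shows that these laws are at $W_r$ distance at least $\eta$.

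Take $h\asymp\eta^{1/\beta}$. For $\omega_k\in\{0,1\}$, define

$$
m_\omega(x,U)=\Gamma\Big(NU+A\sum_k\omega_k\zeta_k(x)\Big).
$$

Each curve stays within $O(\eta)$ of a constant, and its derivatives of order $l\ge1$ are $O(\eta h^{-l})$. Its $\beta$-Hölder norm is therefore bounded uniformly in $U$, $\omega$ and $K$.

Changing one $\omega_k$ moves $P_x$ by at least $\eta$ on a set of volume $(h/2)^q$. The Kullback–Leibler divergence between the two sample laws is at most $nh^qA^2/(2N^2)$, since this bound holds even if the argument of $\Gamma$ is observed.

Choose the smallest $K$ for which this bound is at most one. Assouad's lemma (Tsybakov (2009, Section 2.7)) gives $\mathcal R_n\gtrsim\eta^r$. Finally, $N\asymp\eta^{-\min(p,r)}$, up to a logarithmic factor when $r=p$. Thus $\eta^{\rho+2\min(p,r)}$ is of order $1/n$, up to logarithms. □

**Lemma B.3.** *For $r=1$,*

$$
\mathcal R_n\gtrsim n^{-1/(p+\rho)}+n^{-(2+s)/\{2(p+\rho+2s)\}}.
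$$

*Proof. Construction.* Let $1/\delta$ be a multiple of four, and take $h\asymp\delta^{1/\beta}$. Take either $M_0=1$ or, if $\beta>1$, $M_0=\lceil h/(4q\delta)\rceil$. We use the $M=M_0^q$ slopes

$$
b=(\delta/h)u,\qquad u\in\{0,\dots,M_0-1\}^q.
$$

They satisfy $0\le b\cdot x\le1/4$, and either $M=1$ or $M\asymp\delta^{-s}$.

Fix a nonzero $\Psi=\partial_1^q\Psi_0$, where $\Psi_0$ is smooth and supported in $(0,1)^p$, and $|\partial_1\Psi|\le1/2$. Let $l$ index the cubes $\delta(l+[0,1]^p)$ contained in $[1/4,3/4]\times[0,1]^{p-1}$. For $\iota=(b,k,l)$, put

$$
\Phi_\iota(x,y)=\zeta_k(x)\,\Psi\big(\{y-(b\cdot x)e_1\}/\delta-l\big),
$$

where $e_1$ is the first unit vector. The number of indices is of order $Mh^{-q}\delta^{-p}$.

Given signs $\omega_\iota$, draw $b$ uniformly, and draw $U'$ independently and uniformly on $[0,1]^p$. Define $Z$ and $Y$ by

$$
Z+\delta e_1\sum_{k,l}\omega_{bkl}\,\zeta_k(x)\Psi(Z/\delta-l)=U',\qquad Y=Z+(b\cdot x)e_1.
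$$

The map applied to $Z$ is a diffeomorphism that preserves each $\delta$-cube. By the implicit function theorem, $Z-U'$ is $\delta$ times a smooth function of $\sum_k\omega_{bkl}\zeta_k(x)$, where $l$ indexes the cube of $U'$. The derivatives of that function are bounded uniformly in $U'$. Since $\delta\asymp h^\beta$, the curves have bounded Hölder norms.

The conditional density of $Y$ is $f_0+\sigma_\omega$, where $f_0$ does not depend on $\omega$ and

$$
\sigma_\omega=(\delta/M)\,\partial_{y_1}\sum_\iota\omega_\iota\Phi_\iota.
$$

This density is at least $1/2$ on the support of every $\Phi_\iota$. Changing one sign therefore gives a $\chi^2$ divergence $\lesssim h^q\delta^p/M^2$ for one observation. The two sample laws are then at total variation distance $\lesssim\theta^{1/2}$, where

$$
\theta=nh^q\delta^p/M^2.
$$

*Near orthogonality.* We claim that, for all real coefficients $c_\iota$,

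$$
\Big\|\sum_\iota c_\iota\Phi_\iota\Big\|_2^2\lesssim h^q\delta^p\sum_\iota c_\iota^2.\tag{B.3}
$$

Terms with different $(k,l_2,\dots,l_p)$ have disjoint supports, so fix these indices. Substitute $x=h(k+\xi)$ and $y=\delta t$, and take the Fourier transform in $t_1$. At frequency $\tau$ we obtain

$$
\zeta(\xi)\,\hat\Psi(\tau,\cdot)\sum_uC_u(\tau)e^{-\mathrm i\tau u\cdot(k+\xi)},\qquad C_u(\tau)=\sum_{l_1}c_{u,l_1}e^{-\mathrm i\tau l_1}.
$$

Cover each coordinate interval of $\xi$ by whole periods of length $2\pi/|\tau|$. By orthogonality, the squared modulus of the sum over $u$ integrates to at most $(1+2\pi/|\tau|)^q\sum_u|C_u(\tau)|^2$.

Since $\Psi=\partial_1^q\Psi_0$, we have $|\hat\Psi(\tau,\cdot)|^2(1+2\pi/|\tau|)^q\lesssim(1+\tau^2)^{-1}$. Parseval's identity on each period of $C_u$ now proves (B.3).

*Bayes risk.* Give $\omega$ the uniform prior, and let $\bar\omega$ be its posterior mean. Let $\|\cdot\|_*$ be the dual Lipschitz norm in $y$, integrated over $x$. This norm induces our loss when $r=1$.

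Compare $\omega$ with an independent posterior draw. The triangle inequality and Jensen's inequality show that every estimator has Bayes risk at least

$$
\tfrac12E\|\sigma_\omega-\sigma_{\bar\omega}\|_*\ge\tfrac12\{E\|\sigma_\omega\|_*-E\|\sigma_{\bar\omega}\|_*\}.\tag{B.4}
$$

The total variation bound gives $E\bar\omega_\iota^2\le E|\bar\omega_\iota|\lesssim\theta^{1/2}$. Integration by parts, the Cauchy–Schwarz inequality and (B.3) then give

$$
E\|\sigma_{\bar\omega}\|_*\le(\delta/M)\,E\Big\|\sum_\iota\bar\omega_\iota\Phi_\iota\Big\|_1\lesssim\theta^{1/4}\delta M^{-1/2}.
$$

For the other term, choose a smooth compactly supported $H$ with $H*\partial_1\Psi\ne0$, and put $H_\delta=\delta^{-p}H(\cdot/\delta)$. Convolution with $H_\delta$ sends functions bounded by one to functions with Lipschitz constant $O(1/\delta)$. By duality, $\|\sigma\|_*\gtrsim\delta\|H_\delta*\sigma\|_1$.

Now $H_\delta*\sigma_\omega=M^{-1}\sum_\iota\omega_\iota\Xi_\iota$, where $\Xi_\iota$ is $\Phi_\iota$ with $\Psi$ replaced by $H*\partial_1\Psi$. We have $\sum_\iota\|\Xi_\iota\|_1\gtrsim M$, and only $O(M)$ of these functions are nonzero at any point. Khintchine's inequality therefore gives

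$$
E\|\sigma_\omega\|_*\gtrsim\frac\delta M\iint\Big(\sum_\iota\Xi_\iota^2\Big)^{1/2}\gtrsim\delta M^{-1/2}.
$$

Choose $\delta$ so that $\theta$ is of the order of a sufficiently small constant. Then (B.4) is $\gtrsim\delta M^{-1/2}$. For $M=1$ we have $\delta\asymp n^{-1/(p+\rho)}$. For $M\asymp\delta^{-s}$ we have $\delta\asymp n^{-1/(p+\rho+2s)}$, and the bound is $\delta^{1+s/2}$. □

**Proof of Theorem 5.2.** Let $U$ be uniform on $\{1,\dots,q+1\}$. Before rescaling, take $m(x,u)=3u+x_u$, with $x_{q+1}=0$. The responses fall in $q+1$ groups separated by gaps of length at least two.

Put $t=n^{-1/(2r+q)}$ and fix $x$. By Markov's inequality, with probability at least $1/2$ there are at most $2^{q+1}t^{-2r}$ indices with $|X_i-x|\le t$. Condition on such a design.

If these indices carry at least half the weight, then $(\sum_iw_i^2)^{1/2}\gtrsim t^r$. By the Marcinkiewicz–Zygmund inequality, the expected absolute error in the mass of the first group is $\gtrsim t^r$. That much mass must cross a gap.

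Otherwise, at least half the weight is on indices with $|X_i-x|>t$. With probability at least $1/(q+1)$, the variable $U_i$ selects a coordinate in which the difference exceeds $t$. The response $Y_i$ is then at distance more than $t$ from the support of $P_x$.

In both cases the conditional risk is $\gtrsim t^r$. Integrating over $x$ completes the proof. □
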